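# Hedged Memory Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory tree stores each memory at the leaf to which learned routers send its key, so changing a router forces stored memories to be rerouted. Sun et al. (2019) prove that their Contextual Memory Tree is self-consistent with infinitely many reroutes and locally optimal with none, and they regard this conflict as fundamental. We show that a little redundancy removes it. A Hedged Memory Tree (HMT) keeps a second copy of an $\varepsilon$ fraction of the memories. It is always exactly self-consistent. On any sequence fixed in advance, its regret to the best tree in hindsight is logarithmic per router, and it reroutes each memory polylogarithmically often on average. It also competes with every clairvoyant sequence of trees that reroutes less by a polylogarithmic factor. We bound the whole tradeoff between redundancy, reroutes and regret, with a matching lower bound when the routers share their parameters. These results count changes to the index and assume full reward information. Choosing the routers is not a logarithmic-time computation.

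## 1 Introduction

A memory that learns how to organize itself can lose track of what it has stored. Each improvement to its routing rules leaves old memories in places where queries no longer look. The Contextual Memory Tree (CMT) of Sun et al. (2019) repairs this by *rerouting*, which removes a memory and inserts it again. The goal is *self-consistency*: querying with a stored key should find its memory.

The analysis of CMT gives self-consistency as the number of reroutes per insertion tends to infinity. It gives convergence of each router to a local optimum when that number is zero. This leaves open whether a self-consistent memory can learn a globally good tree while rarely moving its contents.

We study this question on arbitrary sequences, fixed in advance, of at most $n$ insertions and $T$ queries:

1. An insertion supplies a memory $z$, consisting of a key and a value.
2. A query supplies a key $x$. The index opens the leaves that $x$ reaches and earns the largest reward among the memories in them.
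3. After a query, the reward $r(z)\in[0,1]$ of every stored memory is revealed, and the index may reorganize.

Step 2 models recall, or exact rescoring of a short list. Theorem 3.4 does without this convention. Step 3 is available in all three applications of Sun et al., where the reward is a known function of two values.

The answer depends on whether a memory may be stored twice. With one copy, regret falls only in inverse proportion to the number of reroutes. With any constant fraction of second copies it falls exponentially. Learning needs to move memories only when plausible trees disagree, and a second tree earns extra reward on exactly those queries. The extra reward pays for learning more slowly later.

| Approach | Self-consistent | Copies per memory | Reroutes per memory | Regret to the best tree |
|---|---|---|---|---|
| CMT, no reroutes | not guaranteed | $1$ | $0$ | no bound |
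| CMT, unlimited reroutes | in the limit | $1$ | $\infty$ | no bound |
| Lazy experts over all trees | yes | $1$ | $\sqrt{sT}$ | $\sqrt{sT}$ |
| Subscriptions over all trees | yes | $\mathrm{poly}(s)$ | $\mathrm{poly}(s)$ | $\mathrm{poly}(s)\sqrt T$ |
| **HMT** | yes | $1+\varepsilon$ | $1/\varepsilon$ | $s/\varepsilon$ |
| **HMT, one leaf per query** | yes | $2$ | $1$ | $\sqrt{sT}$ |

*Table 1: Guarantees for balanced trees with $s\le T$ routers. The last two columns omit polylogarithmic factors. In a CMT, $s$ is about $n/\log n$.*

### 1.1 Existing Approaches

**Self-consistent trees** can be obtained by freezing the routers, as in Eigen Memory Trees (Rucker et al., 2022). Rebuilding subtrees can keep every split close to the greedy one (Bressan et al., 2023). Neither approach bounds regret to the best tree.

**Learned partition trees** are studied offline by Khanna et al. (2026). They obtain sublinear query time when the marginals are Gaussian-like and a perfect tree exists. They also prove that finding the best balanced halfspace split is NP-hard.

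**Low-switching learners** (Kalai & Vempala, 2005; Geulen et al., 2010) can treat each tree as an expert. Altschuler & Talwar (2018) show that square-root regret requires polynomially many switches. Our lower bound builds on their use of random rewards held fixed over epochs.

**Limited subscriptions** are the closest earlier work. *A Few Experts Suffice* (2026) shows that $\tilde O(\sqrt T)$ regret is possible while following only polylogarithmically many distinct experts. Theorem 3.4 is a hierarchical form of that phenomenon. Their guarantee does not suffice here, because there are exponentially many trees and each subscription is another copy of the store.

**Online learning tools** supply several parts of our construction. The better of two independent choices can have constant regret (Bhaskara et al., 2023). Weights over trees can be computed recursively (Helmbold & Schapire, 1997), and entropy weighted by scale controls movement in a hierarchy (Coester & Lee, 2019). We also use fixed share (Herbster & Warmuth, 1998). The rule for choosing one leaf is in the spirit of Kapralov & Panigrahy (2011).

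## 2 The Hedged Memory Tree

An HMT consists of two random trees and a controller that maintains their distribution. The *main* tree holds every memory. The *spare* tree holds each memory independently with probability $\varepsilon\in[0,1]$. A router with many memories beneath it changes slowly, and all routers slow down as the structure accumulates surplus reward.

### 2.1 Data Structures

Fix a depth limit $D$ and a leaf size $L$. A *router* maps keys to left or right. A *cell* is a sequence of at most $D$ pairs (router, side), and the empty sequence is the root. A key *reaches* a cell if each listed router sends it to the listed side.

Each cell of length less than $D$ has a menu of between $1$ and $N$ routers from which its children are formed. A cell is *free* if its menu has more than one router. Let $F\ge1$ bound the number of free cells on any path. Independent routers, as in CMT, have $F=D$. Shared parameters give $F=1$, since the choice at the root determines all other routers.

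Let $n_c$ be the number of stored keys reaching $c$. The cell is *small* if $n_c\le L$ and *large* otherwise. A *memory tree* is grown from the root by giving each large cell a router from its menu, until all leaves are small.

A cell is *viable* if this process can be completed from it within the depth limit. A router is viable at $c$ if both of its children are viable. An insertion can only destroy viability, and only at cells that the new key reaches.

A *policy* $p$ gives each large viable cell a distribution $p_c$ over its viable routers. Drawing routers independently from the top down produces a random memory tree. The shapes of both trees are drawn in this way, using the counts of the whole store.

The controller takes a regret target $R$ and budgets $S\ge1$ and $M\ge n$, explained in §3.2. It keeps two running totals $G$ and $A$, initially zero. At the start of each round it sets
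$$\alpha=\frac1{2D(T+n)},\qquad \ell=1+\ln\frac N\alpha,\qquad \tau_0=\frac R{4S\ell},\qquad \theta=\frac{R+\varepsilon G+A}{2MF\ell}.$$
The *temperature* of a cell is $\tau_c=\tau_0+\theta n_c$.

### 2.2 Algorithms

When the current key $x$ reaches $c$, write $ch$ for the child that it reaches under router $h$. QUERY routes $x$ through both trees and opens the two leaves. The other operations change the policy, and REROUTE makes a tree follow the change.

**Algorithm 1** REROUTE$(x,p,\tilde p)$

1. Start at the root. At an internal node $c$ with router $h$, keep $h$ with probability $\min\{1,\tilde p_c(h)/p_c(h)\}$ and move to $ch$.
2. If $h$ is not kept, *rebuild* at $c$. Draw a router with probability proportional to $(\tilde p_c-p_c)_+$, draw both subtrees from $\tilde p$, reinsert the tree's memories under $c$, and stop.
3. If the walk ends at a leaf that has just become large, split it by drawing a subtree from $\tilde p$.

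Every reinsertion in step 2 counts as one reroute. As in CMT, splitting a leaf does not count.

**Algorithm 2** REWEIGHT$(x,u)$, given values $u_c$ on the small cells reached by $x$

1. From the bottom up, at each large viable cell reached by $x$, set
$$u_c=\tau_c\ln\sum_h p_c(h)e^{u_{ch}/\tau_c},\qquad \tilde p_c(h)=p_c(h)e^{(u_{ch}-u_c)/\tau_c}.$$
Discard cells with $u_c=-\infty$. At cells not reached by $x$, let $\tilde p_c=p_c$.
2. Run REROUTE$(x,p,\tilde p)$ independently on both trees.
3. At each large viable cell reached by $x$, mix $\tilde p_c$ with the uniform distribution on viable routers, giving the latter weight $\alpha$. Call the resulting policy $p'$.
4. Run REROUTE$(x,\tilde p,p')$ independently on both trees, and set $p\gets p'$.

**Algorithm 3** UPDATE$(x,r)$

1. For each small cell reached by $x$, let $u_c$ be the largest reward in it, or $0$ if it is empty.
2. Let $g,g'$ be these values at the leaves reached in two independent trees drawn from $p$. Compute $\Gamma=\mathbb E(g-g')_+$.
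3. Run REWEIGHT$(x,u)$ and add $\Gamma$ to $G$.

**Algorithm 4** INSERT$(z)$, with key $x$

1. For each small cell reached by $x$, let $u_c=0$ if it stays viable once $z$ is added, and $u_c=-\infty$ otherwise.
2. Run REWEIGHT$(x,u)$. Its first step uses the store without $z$, and its later steps use the store with $z$. Newly large viable cells receive a uniform $\tilde p_c$ on their viable routers.
3. Add $\Delta=-u_{\rm root}$ to $A$. Place $z$ in the main tree, and in the spare with probability $\varepsilon$.

The policies and temperatures are deterministic functions of the input sequence.

## 3 Properties

### 3.1 Self-Consistency, Storage and Time

**Claim 3.1.** *Suppose the final store has a memory tree. After every operation, querying a stored key opens its memory. A query evaluates at most $2D$ routers and opens at most $2L$ copies. The index has at most $2Dn/L$ internal nodes and, in expectation, at most $(1+\varepsilon)n$ copies.*

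The proof is in Appendix A.1. Each insertion or reroute of a copy costs at most $D$ router evaluations, including all later splits.

These bounds concern the index. The controller updates weights at up to $(D+1)N^F$ cells per round and must store those weights. For independent routers and $N=\mathrm{poly}(n)$, this is quasi-polynomial in $n$.

### 3.2 Learning

We compare against trees that may change over time with knowledge of the future.

**Definition 3.2.** *A **schedule** gives, for each round $t$, a memory tree $\pi_t$ for the store at the end of that round. On a query it earns the largest reward in the leaf reached in $\pi_t$. It **fits the budget** $(S,M)$ if:*

- *at most $S$ times in total, a pair (free cell, router) occurs in $\pi_t$ but not in $\pi_{t-1}$;*
- *at most $M$ times in total, a memory is inserted or its leaf cell in $\pi_t$ neither equals nor extends its leaf cell in $\pi_{t-1}$.*

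*The **regret** to a schedule is its total reward minus the expected total reward of the index.*

Thus $S$ counts routers installed, and $M$ counts insertions plus reroutes. Define
$$\psi_\varepsilon(y)=\frac{\ln(1+\varepsilon y)}{\varepsilon},\qquad \psi_0(y)=y.$$

**Theorem 3.3.** (Learning bound) *Let $R\ge 8\min\{S\ell/\varepsilon,\ S\ell+\sqrt{S\ell T}\}$, and suppose some schedule fits the budget. Then HMT has regret at most $R$ to every such schedule. Its expected number of reroutes is at most*
$$24\,MF^2\ell\,\bigl(1+\psi_\varepsilon(T/R)\bigr).$$

The proof is in Appendices A.2–A.4. To apply the theorem to CMT, take any tree on the final store in which each child receives at least a $1/K$ fraction of its parent's keys. Its depth is $O(K\log n)$. Its truncations to the earlier stores form a schedule with $M=n$ and $S\le Kn/L$.

For constant $K$ and $\varepsilon$ and for $T\ge n$, the regret to the best such tree is therefore $O((n/L)\log(NT))$. The average number of reroutes per memory is
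$$O\bigl(\log^2 n\,\log(NT)\,\log T\bigr).$$
Larger budgets extend the comparison to changing trees, with the same polylogarithmic overhead in reroutes.

### 3.3 Learning with a Single Leaf

Theorem 3.3 lets the index keep the better of two leaves. The reroute bound survives when the index must choose one leaf before seeing any reward. In this setting each small cell reached by the query may have an arbitrary reward in $[0,1]$, revealed afterwards. One example is the reward of the memory that a given scorer would select.

**Theorem 3.4.** (Single leaf) *Let $Z=F\ell\,(S+(F-1)M/L)$ and $R\ge2000(Z+\sqrt{ZT})$, and suppose some schedule fits the budget. There is a variant of HMT that keeps two full self-consistent trees and opens one leaf per query. It has regret at most $R$ to every such schedule and makes $O(MF^2\ell\ln(2+T/R))$ reroutes in expectation.*

The variant and its proof are in Appendix A.5.

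## 4 Ablation Analysis

We now show that the ingredients of HMT are needed by any index of the following general kind.

An *index* is a collection of copies of memories. Each copy is filed under a sequence of (router, side) pairs that its key reaches. A query opens the copies whose sequences it reaches. Creating a copy or changing its sequence is a reroute. The exceptions are that an insertion may create copies of the new memory and extend existing sequences at no cost. Every forest of self-consistent trees is an index.

**Theorem 4.1.** (Lower bound) *There are absolute constants $c_0,N_0>0$ with the following property. Let $N\ge N_0$, $n=L2^\beta$ for an integer $\beta\ge1$, $T\ge\ln N$, $R\le T/32$, $\varepsilon\in[0,1]$ and $B\le n/15$. Put $\varepsilon'=\varepsilon+15B/n$. There are $n$ binary keys and $N$ balanced trees of single-bit routers, forming a family with $F=S=1$, for which the following holds.*

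*Suppose a randomized index with single-bit routers opens at most $B$ copies on any query and holds at most $(1+\varepsilon)n$ copies in expectation. Suppose that on every sequence it has regret at most $R$ to each of the $N$ trees and makes at most $dn$ reroutes in expectation. Then:*

1. *$R\ge c_0\min\{(\ln N)/\varepsilon',\sqrt{T\ln N}\}$.*
2. *$d\ge c_0\,\psi_{\varepsilon'}(T/R)\ln N$.*
3. *If it never makes more than $d_0\ge1$ reroutes in one round, then $R\ge\frac12\min\{T,n/(4d_0)\}$.*

The proof is in Appendix A.6. To compare with Theorem 3.3, take $F=S=1$, $M=n$, $B=2L$ and $N\ge(T+n)^{\Omega(1)}$. Suppose that $\varepsilon\ge L/n$ or $T/R\le n/L$. For every $R$ allowed by both theorems, the optimal number of reroutes per memory is
$$\Theta\!\left(\frac{\ln N}{\varepsilon}\,\ln\Bigl(1+\frac{\varepsilon T}R\Bigr)\right),$$
which at $\varepsilon=0$ means $\Theta((T/R)\ln N)$.

**Conclusion:** With one copy of each memory, the conflict between learning and self-consistency is real. For example, when $T=n$ and $L$ and $\ln N$ are polylogarithmic, regret $\tilde O(\sqrt T)$ requires $\tilde\Omega(\sqrt T)$ reroutes per memory. Avoiding this cost requires both second copies and the freedom to reroute in bursts.

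## 5 Conclusion

Exact self-consistency is compatible with learning the globally best memory tree, using a linear-size index and polylogarithmically many reroutes per memory. Our bounds leave a gap of $F^2$ for independent routers, and they do not cover bandit feedback or adaptively chosen queries. The main remaining problem is to find router classes for which the controller can be implemented efficiently.

## A Theorems and proofs

### A.1 Self-Consistency and Storage

We first check that INSERT is well defined. A viable router $h$ at $c$ stays viable exactly when $ch$ does, since its other child is unaffected. Each $p_c$ has full support on the viable routers. By induction from the small cells, $u_c>-\infty$ exactly when $c$ stays viable, and $\tilde p_c$ is then supported on exactly the routers that stay viable. The root is always viable because it is viable for the final store.

The mixing step ensures that, between rounds,
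$$0\le\ln(1/p_c(h))\le\ell-1\quad\text{for every viable router }h\text{ at a large cell }c.\tag{1}$$

**Lemma A.1.** *If a tree has the law of $p$, then after REROUTE$(x,p,\tilde p)$ it has the law of $\tilde p$.*

**Proof:** We induct upward from the leaves, where step 3 gives the claim. At an internal node $c$, a given router $h$ is present and kept with probability $\min\{p_c(h),\tilde p_c(h)\}$. It is newly drawn with probability $(\tilde p_c(h)-p_c(h))_+$. These probabilities sum to $\tilde p_c(h)$.

A newly drawn router receives independent subtrees from $\tilde p$. Below a kept router the subtrees are independent with the law of $p$. The one that $x$ does not reach has the same law under both policies, and the induction hypothesis applies to the other. ∎

Both trees are therefore memory trees at all times. They are independent of each other and of the choice of spare copies. Every copy beneath a changed router is reinserted, which gives self-consistency. The internal nodes at one depth hold disjoint sets of more than $L$ keys, which gives the node count. This proves Claim 3.1.

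### A.2 The Price of a Round

Let $P(c)$ be the probability that $c$ is a node of a tree drawn from $p$. The *level* of a cell is its number of free proper ancestors. The path of $x$ contains at most one free cell of each level $0,\dots,F-1$.

Given that REROUTE visits $c$, the router there has law $p_c$. A rebuild then occurs with probability equal to the total variation distance $\mathrm{TV}_c$ between $p_c$ and $\tilde p_c$. This is zero unless $c$ is free. Define the *price* of a call as
$$\Pi=\sum_c\Pr[\text{rebuild at }c]\;\tau_c .$$
Since $n_c\le\tau_c/\theta$, a call makes at most $\min\{n,\Pi/\theta\}$ reroutes in expectation.

In the mixing step $\mathrm{TV}_c\le\alpha$. Let $\bar\theta$ be the value of $\theta$ computed from the final totals. Over all rounds, mixing causes at most $n/2$ expected reroutes per tree and has total price at most $(\tau_0+n\bar\theta)/2$. The next two lemmas concern the first call to REROUTE in a round.

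**Lemma A.2.** *On a query, let $\mu=\mathbb Eg$. If $\tau_0\ge1$, then $u_{\rm root}\le\mu+\Gamma/\tau_0$ and $\Pi\le2F\Gamma$.*

**Proof:** Define $\mu_c$ and $\Gamma_c$ like $\mu$ and $\Gamma$, for independent subtrees grown from $c$. Rewards lie in $[0,1]$, so
$$\mathrm{Var}(g\mid c)=\tfrac12\mathbb E[(g-g')^2\mid c]\le\Gamma_c.$$
The quantity $\tau\ln\mathbb Ee^{U/\tau}$ is at least $\mathbb EU$ and is nonincreasing in $\tau$. Induction gives $\mu_c\le u_c\le\tau_0\ln\mathbb E[e^{g/\tau_0}\mid c]$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mu_c\le u_c\le\mu_c+\Gamma_c/\tau_0 .$$

With $h\sim p_c$,
$$\tau_c\mathrm{TV}_c=\tau_c\,\mathbb E\bigl(1-e^{(u_{ch}-u_c)/\tau_c}\bigr)_+\le\mathbb E(u_c-u_{ch})_+\le\frac{\Gamma_c}{\tau_0}+\mathbb E(\mu_c-\mu_{ch})_+\le2\Gamma_c .$$
The last step is Jensen's inequality, since $\mu_c-\mu_{ch}=\mathbb E[g'-g\mid c,h]$ when $h$ is the first router of the subtree producing $g$.

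Finally, $\Gamma_c=\int_0^1q_c(y)(1-q_c(y))\,dy$ with $q_c(y)=\Pr[g>y\mid c]$. For the free cells of one level that $x$ reaches, the events of lying on the path are disjoint. Concavity and nonnegativity of $q(1-q)$ give $\sum_cP(c)\Gamma_c\le\Gamma$ over that level. The walk visits $c$ with probability at most $P(c)$, so summing over levels finishes the proof. ∎

The integral formula also shows that $\Gamma\le1/4$.

**Lemma A.3.** *On an insertion, $\Delta\ge0$ and $\Pi\le F\Delta$.*

**Proof:** All values $u_c$ are nonpositive. At a cell that stays viable, both $p_c(h)$ and $\tilde p_c(h)$ are therefore at least $p_c(h)e^{u_{ch}/\tau_c}$. Hence
$$\tau_c\mathrm{TV}_c\le\tau_c(1-e^{u_c/\tau_c})\le-u_c.\tag{2}$$
Since $\tau_c\,\mathrm{KL}(\tilde p_c\Vert p_c)=\mathbb E_{\tilde p_c}u_{ch}-u_c$ is nonnegative,
$$\mathbb E_{\tilde p_c}[-u_{ch}]\le-u_c.\tag{3}$$
Let $\Pi_c$ be the price of a walk started at $c$. The walk continues to $ch$ with probability at most $\tilde p_c(h)$, so
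$$\Pi_c\le\tau_c\mathrm{TV}_c+\mathbb E_{\tilde p_c}\Pi_{ch}.$$
By (2), (3) and induction, $\Pi_c\le f\cdot(-u_c)$ whenever paths from $c$ contain at most $f$ free cells. ∎

### A.3 Comparison with a Schedule

From here on, $G$ and $A$ denote the final totals.

**Lemma A.4.** *If a schedule fits the budget and earns $g_t^*$ on query $t$, then*
$$\sum_{\text{queries}}g_t^*\le\sum_{\text{queries}}u_{{\rm root},t}-A+\ell\,(S\tau_0+MF\bar\theta).$$

**Proof:** Consider the potential
$$\Phi=\sum_{(c,h)}\tau_c\ln\frac1{p_c(h)},$$
summed over the free internal nodes of the schedule's current tree and their routers. It starts at zero and is never negative.

Split each temperature into *tokens*: one of weight $\tau_0$ for the pair $(c,h)$, and one of weight $\theta$ for each triple $(z,c,h)$ with $z$ reaching $c$. The schedule creates at most $S$ tokens of the first kind. It creates at most $MF$ of the second kind, because a memory's path only grows between the events counted by $M$.

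Let $\pi_t^-$ be $\pi_t$ truncated to a memory tree for the store at the start of round $t$. We account for the round in five steps:

1. Raise $\theta$ to its new value.
2. Replace $\pi_{t-1}$ by $\pi_t^-$.
3. Replace $p$ by $\tilde p$.
4. Replace $\tilde p$ by $p'$.
5. Add the new key, if there is one, and replace $\pi_t^-$ by $\pi_t$.

Steps 2 and 5 create only tokens of $\pi_t$ that are absent from $\pi_{t-1}$, each once. Bound (1) holds during steps 1, 2 and 5. Over its lifetime a token's weight rises from zero to at most $\tau_0$ or $\bar\theta$, according to its kind. These steps therefore add at most $(\ell-1)(S\tau_0+MF\bar\theta)$ in total.

Step 4 affects at most $D$ nodes and raises each logarithm by at most $-\ln(1-\alpha)\le2\alpha$. It adds at most $\tau_0+n\bar\theta\le S\tau_0+MF\bar\theta$ in total.

Step 3 changes the term of each node on the path of $x$ by $u_c-u_{ch}$. This difference is zero at cells that are not free, so the sum telescopes to $u_{\rm root}-u_{\rm leaf}$. On a query, $u_{\rm leaf}=g_t^*$. On an insertion, the leaf of $\pi_t^-$ is a node of $\pi_t$ and so stays viable. Then $u_{\rm leaf}=0$ and the change is $-\Delta$.

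Adding these changes and using $\Phi\ge0$ proves the lemma. ∎

### A.4 Learning Bound Proof

We prove Theorem 3.3. Its hypothesis gives $\tau_0\ge2$.

**Regret.** The best memory in the spare tree's leaf cell has a spare copy with probability $\varepsilon$, independently of both trees. The expected reward on a query is therefore at least $\mu+\varepsilon\Gamma$. By Lemmas A.2 and A.4,
$$\text{regret}\le\frac R4+\frac{R+\varepsilon G+A}2+\frac G{\tau_0}-A-\varepsilon G .$$
If $R\ge8S\ell/\varepsilon$, then $G/\tau_0\le\varepsilon G/2$. Otherwise $R\ge8\sqrt{S\ell T}$, and $G\le T/4$ gives $G/\tau_0\le R/4$. In both cases the regret is at most $R-A/2$. Regret is also at least $-T$, so $A\le2(R+T)$.

**Reroutes.** Let $G_t$ and $A_t$ be the totals before round $t$. By Lemma A.2, the expected reroutes of the main tree on queries are at most
$$4MF^2\ell\sum_t\frac{\Gamma_t}{R+\varepsilon G_t}\le8MF^2\ell\int_0^T\frac{dy}{R+\varepsilon y}=8MF^2\ell\,\psi_\varepsilon(T/R),$$
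where we used $\varepsilon\Gamma_t\le R$.

By Lemma A.3, an insertion causes at most $2MF^2\ell\min\{1,\Delta_t/(R+A_t)\}$ expected reroutes. Since $\min\{1,y\}\le\log_2(1+y)$, these sum to at most
$$2MF^2\ell\log_2(1+A/R)\le2MF^2\ell\log_2(3+2T/R)\le4MF^2\ell\,\bigl(1+\psi_\varepsilon(T/R)\bigr).$$
The last step uses $\psi_\varepsilon(y)\ge\ln(1+y)$.

Mixing adds at most $n/2$. The main tree thus makes at most $12MF^2\ell(1+\psi_\varepsilon(T/R))$ expected reroutes, and the spare makes no more. ∎

### A.5 Single Leaf

We prove Theorem 3.4. Each cell holds back small differences in reward and changes its policy only when they accumulate. The differences held back are used to choose between the trees.

**The variant.** Use the parameters
$$\rho=\frac R{2000Z},\qquad\tau_0=\frac R{8S\ell},\qquad\theta=\frac{R+G/F+A}{40MF\ell},$$
with $G$ redefined below. They satisfy
$$\rho\ge1,\qquad\tau_0\ge100F\rho,\qquad\theta\ge\frac{50\rho(F-1)}L,\qquad\frac T{4\rho}\le\frac R2.\tag{4}$$

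Each large viable cell keeps a *reserve* $y_c(h)\in[-\rho,\rho]$, set to zero when the cell becomes large. On a query, $u_c$ at a small cell is its reward. Step 1 of REWEIGHT now forms $\hat y(h)=y_c(h)+u_{ch}$ and decomposes it as $\hat y=m+y'+v$, where $m$ is a scalar:

- On a query, $m$ is a median of $\hat y$ under $p_c$, the vector $y'$ is $\hat y-m$ clipped to $[-\rho,\rho]$, and $v$ is the remainder.
- On an insertion, $m=0$, $y'=y_c$ and $v(h)=u_{ch}$.

It then sets
$$\sigma_c=\tau_c\ln\mathbb E_{p_c}e^{v/\tau_c},\qquad\tilde p_c=p_c\,e^{(v-\sigma_c)/\tau_c},\qquad u_c=m+\sigma_c+\mathbb E_{\tilde p_c}y'-\mathbb E_{p_c}y_c,$$
and replaces $y_c$ by $y'$. If $\sigma_c=-\infty$, it sets $u_c=-\infty$ and discards the cell.

On a query, let $a_c=\mathbb E_{p_c}|v|$ and add $a=\sum_cP(c)a_c$ to $G$, summing over the large viable cells reached by $x$. On an insertion, add $\Delta=-u_{\rm root}$ to $A$ as before.

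Both trees hold every memory. At the start, draw $j$ uniformly from $\{0,\dots,F-1\}$. The trees share all random choices at cells of level less than $j$ and make independent choices elsewhere. The induction of Lemma A.1 shows that each tree has the law of $p$, and that the trees are independent given their shared part.

Let $\Psi$ be the function with $\Psi(0)=0$ whose derivative is $y/\rho$ clipped to $[-1,1]$. Suppose a query meets a free internal node $c$ of level $j$, where the trees have routers $h$ and $h'$. It uses the first tree with probability $\frac12(1+\Psi'(y_c(h)-y_c(h')))$ and the second otherwise. If it meets no such node, the two leaves coincide. Its expected reward is $\mu+b/(2F)$, where
$$b=\sum_cP(c)b_c,\qquad b_c=\mathbb E_{h,h'\sim p_c}\bigl[\Psi'(y_c(h)-y_c(h'))(\mu_{ch}-\mu_{ch'})\bigr],$$
and the sum is over the free large viable cells reached by $x$.

**Queries.** Taking the $p_c$-mean of the decomposition gives $u_c=\mathbb E_{p_c}u_{ch}+e_c$, where
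$$e_c=(\sigma_c-\mathbb E_{p_c}v)+(\mathbb E_{\tilde p_c}y'-\mathbb E_{p_c}y').$$
Suppose the children's values lie in $[0,2\rho]$. Then $|v|\le3\rho\le\tau_c$, so $0\le\sigma_c-\mathbb E_{p_c}v\le3\rho a_c/\tau_c$. It follows that
$$\tau_c\mathrm{TV}_c\le\mathbb E_{p_c}(\sigma_c-v)_+\le2a_c.$$
The second part of $e_c$ is at most $2\rho\,\mathrm{TV}_c$. It is nonnegative because $y'$ and $v$ are both nondecreasing functions of $\hat y$. Hence
$$0\le e_c\le7\rho a_c/\tau_0\le0.07a_c/F\le0.21\rho/F .$$

The difference $X_c=u_c-\mu_c$ is the expected sum of these terms along the path from $c$, and they vanish at cells that are not free. So $u_c\in[0,2\rho]$, which justifies the supposition by induction. We conclude that
$$X_{\rm root}\le0.07a/F,\qquad\sum_{c\text{ free}}P(c)X_c\le FX_{\rm root}\le0.07a,\qquad\Pi\le2a.\tag{5}$$

**Insertions.** If the children's values are nonpositive, then (2) and (3) hold with $\sigma_c$ in place of $u_c$. Therefore
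$$u_c\le\sigma_c+2\rho\,\mathrm{TV}_c\le\Bigl(1-\frac1{50F}\Bigr)\sigma_c\le0.$$
The induction of Lemma A.3 loses this factor once per free cell. It gives
$$\Pi\le F\Bigl(1-\frac1{50F}\Bigr)^{-F}\Delta\le2F\Delta.\tag{6}$$

**The gain from choosing.** Define
$$Q_c=\mathbb E_{h,h'\sim p_c}\Psi(y_c(h)-y_c(h'))\in[0,2\rho],\qquad Q=\sum_cP(c)Q_c,$$
where the sum is over all free large viable cells. The quantity $Q$ starts at zero, stays nonnegative, and changes in three ways.

First, a query replaces $y_c$ by $\hat y$, adding $\mu_{ch}+X_{ch}$ to coordinate $h$. The function $\Psi$ is $1$-Lipschitz and $\Psi'$ is $(1/\rho)$-Lipschitz. So $Q_c$ rises by at most $b_c+1/(2\rho)+2X_c$.

Second, the query replaces $\hat y$ by $y'$, which enlarges no difference between coordinates. If $v(h)>0$ and $\hat y(h')\le m$, then $y'(h)-y'(h')\ge\rho$ and $v(h')\le0$. The value of $\Psi$ on this pair falls by at least $|v(h)|$. The case $v(h)<0$ is symmetric. Given $h$, a suitable $h'$ is drawn with probability at least $1/2$, so $Q_c$ falls by at least $a_c/2$. By (5), these first two changes together raise $Q$ by at most $b+F/(2\rho)-0.36a$.

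Third, the policy changes while the reserves stay fixed. View $Q$ as the expected sum of $Q_c$ over a random tree, and couple the old and new trees by REROUTE. A visited node's term rises by at most $4\rho\,\mathrm{TV}_c$. A rebuild at $c$ introduces at most $(F-1)n_c/L$ free nodes with nonzero reserve, each contributing at most $2\rho$. Newly large cells contribute zero. By (4), the rise in $Q$ is at most
$$\sum_c\Pr[\text{rebuild at }c]\,\bigl(4\rho+2\rho(F-1)n_c/L\bigr)\le\Pi/25 .$$

Summing over all rounds with (5), (6) and the price of mixing gives
$$\sum_t\frac{b_t}{2F}\ge\frac{0.14G}F-\frac T{4\rho}-0.04A-\frac{\tau_0+n\bar\theta}{100}.\tag{7}$$

**Regret and reroutes.** In the proof of Lemma A.4, add $2\rho+\mathbb E_{p_c}y_c-y_c(h)\in[0,4\rho]$ to the term of each pair $(c,h)$. By the definition of $u_c$, step 3 still changes that term by exactly $u_c-u_{ch}$. Creating nodes adds at most $4\rho S$ more in total, and mixing adds at most $\rho$ more. Combining this with (4), (5) and (7),
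$$\text{regret}\le2\ell(S\tau_0+MF\bar\theta)+\frac T{4\rho}-\frac{0.07G}F-0.96A\le R-\frac W{50},$$
where $W=G/F+A$. Regret is at least $-T$, so $W\le50(R+T)$.

Let $W_t$ be the value of this total before round $t$, and let $w_t$ be its increment. By (5) and (6), $\Pi\le2Fw_t$. Apart from mixing, each tree therefore makes at most $80MF^2\ell\min\{1,w_t/(R+W_t)\}$ expected reroutes in round $t$. Summing as in A.4 gives at most $80MF^2\ell\log_2(51+50T/R)+n/2$ per tree. ∎

### A.6 Lower Bound Proof

We prove Theorem 4.1 using a random sequence drawn in advance. Guarantees that hold for every sequence also hold on average over this one.

**The instance.** Keys consist of $N$ blocks of $\beta$ bits. Each block takes each value on exactly $L$ keys, and the blocks are otherwise arbitrary. Tree $i$ reads the bits of block $i$ in order. All memories are inserted first.

Queries come in *epochs*. At the start of an epoch each block independently receives one of 16 colors uniformly at random. The blocks of color 1 are *active*. Each query picks a uniform target memory, copies the target's active blocks, and fills the other blocks with fresh uniform bits. The target has reward $1$ and all other memories have reward $0$. Tree $i$ earns $1$ whenever block $i$ is active.

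**What the index earns.** Consider a copy present at the start of an epoch. Suppose its sequence tests $k$ distinct bits, of which $k_j$ lie in blocks of color $j$. When its memory is the target, it is opened with probability $2^{k_1-k}$. By symmetry of the colors and the inequality $\sum_j(2^{k_j}-1)\le2^k-1$,
$$\mathbb E\,2^{k_1-k}=\frac1{16}\,\mathbb E\sum_j2^{k_j-k}\le\frac{1+15\cdot2^{-k}}{16}.$$
A uniformly random query opens the copy with probability $2^{-k}$, so the sum of $2^{-k}$ over all copies is at most $B$. The copies present at the start of an epoch therefore earn at most $(1+\varepsilon')/16$ per query in expectation. Each reroute within the epoch adds at most $1/n$ for each later query of that epoch.

**What the best tree earns.** Put
$$\eta=\max\Bigl\{\varepsilon',\frac{64R}T,\sqrt{\frac{\ln N}T}\Bigr\}\le2,\qquad E=\Bigl\lfloor\frac{\ln N}{8\eta^2}\Bigr\rfloor\le T,\qquad\gamma=\frac{\eta E}{16}.$$
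For large $N_0$ we have $\gamma\ge(\ln N)/(256\eta)\ge1$.

A *stage* consists of $E$ epochs. The numbers $Y_i$ of its epochs in which block $i$ is active are independent, with law $\mathrm{Bin}(E,1/16)$.

Let $q=(1+7\eta)/16$. A $\mathrm{Bin}(E,q)$ variable is at least $\lfloor qE\rfloor$ with probability at least $1/2$ (Kaas & Buhrman, 1980). Applying Cauchy–Schwarz to the likelihood ratio gives
$$\frac14\le\Pr[Y_i\ge\lfloor qE\rfloor]\,\Bigl(1+\frac{49\eta^2}{15}\Bigr)^E\le\Pr[Y_i\ge\lfloor qE\rfloor]\,\sqrt N .$$
So with probability at least $1/2$, one of the blocks $2,\dots,N$ reaches $\lfloor qE\rfloor$. Using the independent block 1 otherwise, we get
$$\mathbb E\max_iY_i\ge\frac E{16}+\frac{7\gamma-1}2\ge\frac E{16}+3\gamma .$$

**Part 1.** Run one stage with one query per epoch. No reroute precedes a query of its own epoch, so the index earns at most $E/16+\gamma$. Hence
$$R\ge\gamma\ge\frac{\ln N}{256\eta}.$$
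Substituting each of the three possible values of $\eta$ proves part 1. It also shows that $\eta\le256R/T$ unless $\eta=\varepsilon'$.

**Part 2.** Let
$$w=\lceil2R/\gamma\rceil\le3R/\gamma,\qquad J=\Bigl\lfloor\log_2\Bigl(1+\frac{\eta T}{64R}\Bigr)\Bigr\rfloor\ge1.$$
Run stages $0,\dots,J-1$, with $2^jw$ queries in each epoch of stage $j$. The total number of queries is $Ew(2^J-1)\le T$. Let $nd_j$ be the expected number of reroutes in stage $j$.

Consider the sequence stopped after stage $j$, and the tree whose block was active most often in that stage. By independence, this block is active in $E/16$ epochs of each earlier stage on average. The regret guarantee for the stopped sequence gives
$$R\ge3\gamma\,2^jw-\sum_{i\le j}2^iw(\gamma+d_i)\ge2^jw\Bigl(\gamma-\sum_{i\le j}2^{i-j}d_i\Bigr).$$
Thus $\sum_{i\le j}2^{i-j}d_i\ge\gamma/2$ for every $j<J$. Summing over $j$ yields $d\ge J\gamma/4$.

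If $\eta=\varepsilon'$, then $\varepsilon'T/R\ge64$ and $J=\Omega(\ln(1+\varepsilon'T/R))$, which gives part 2. Otherwise $\gamma=\Omega((T/R)\ln N)$, and part 2 follows from $\psi_{\varepsilon'}(y)\le y$.

**Part 3.** Run a single epoch of $\min\{T,\lceil n/(4d_0)\rceil\}$ queries. At most $n/4$ reroutes within the epoch precede any query. The index therefore earns at most $3/16+1/4$ per query in expectation. Some block is active with probability at least $15/16$, so the regret is at least $1/2$ per query. ∎
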